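\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ni}{N^{\mathrm{in}}}
\newcommand{\No}{N^{\mathrm{out}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf A short proof of the policy regret lower bound\\ for adversaries with unit memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Feng and Loh that an adversary with memory of size 1 can force policy regret $T^{2/3}/(500\log_2T)$ under full-information feedback. We keep the dyadic dependence pattern of Dekel, Ding, Koren, and Peres, but drive it with Laplace noise and pass it through a sine. The losses are then bounded by construction, and the triangle inequality controls what the player learns in each round. The proof uses no clipping, concentration inequality, relative entropy, or Pinsker's inequality, and it gives the larger bound $\frac1{100}(T/(1+\log_2T))^{2/3}$ for every $T\ge1$. The same estimate covers non-revealing strongly-observable graphs with switching costs. We also prove an upper bound of $\cO(T^{2/3})$ for every observable graph and every fixed memory size.
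\end{abstract}

\section{Introduction}

In online learning, a player repeatedly selects an action and pays a loss set by an adversary~\cite{CL06}. Afterwards the player may see the loss of every action (\emph{full information}), of the selected action alone (\emph{bandit feedback}), or of the actions specified by a \emph{feedback graph}~\cite{MS11,ACDK15}. When losses can depend on earlier actions, performance is measured by the \emph{policy regret} of Arora et al.~\cite{ADT12}. They showed that policy regret $\cO(T^{2/3})$ is attainable in $T$ rounds with bandit feedback, provided the adversary's memory is bounded.

Cesa-Bianchi et al.~\cite{CDS13} obtained lower bounds of order $T^{2/3}$ for bandits with switching costs and for full-information games with memory of size 2, using losses that may drift without bound. Dekel et al.~\cite{DDKP14} introduced the multi-scale random walk to handle bounded losses. Feng and Loh~\cite[Theorem~3]{FL18} then settled the case of memory of size 1. They proved that for $T>10$ and any randomized strategy in the $(T+1)$-round full-information game, some bounded loss sequence with memory of size 1 forces
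\begin{equation}\label{eq:FL}
\E[R_{T+1}]\ \ge\ \frac{T^{2/3}}{500\log_2T}.
\end{equation}
Later work has modified the walk to obtain more general or sharper statements. Cesa-Bianchi et al.~\cite{CCCEFK26} classified all feedback graphs under switching costs. Gan~\cite{Gan26} showed that bandits with switching costs have minimax regret $\Theta((T/\log T)^{2/3})$ for a fixed number of actions, and also determined the dependence on that number.

The proof of~\eqref{eq:FL} in~\cite{FL18} follows the analysis of~\cite{DDKP14}. It clips a Gaussian walk to $[0,1]$ and introduces an auxiliary regret for the unclipped losses. It bounds that regret through the chain rule for relative entropy, Pinsker's inequality, and a reduction to testing. It then returns to the true regret through a Gaussian maximal inequality. Our aim is to choose the losses so that none of these steps is needed.

Our contributions are as follows:
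\begin{itemize}
\item We prove~\eqref{eq:FL} from first principles, with a better constant and a smaller power of the logarithm (Theorem~\ref{thm:main}). The probabilistic tools are Bayes' rule and the fact that variances of uncorrelated terms add.
\item We deduce from the same estimate the lower bound of Feng and Loh for non-revealing strongly-observable graphs with switching costs, without enumerating subgraphs (Theorem~\ref{thm:switch}).
\item As a complement, we show that every observable graph admits $\cO(T^{2/3})$ policy regret against bounded memory (Theorem~\ref{thm:upper}). Both halves of the rate $\widetilde\Theta(T^{2/3})$ are therefore proved here.
\end{itemize}
Appendix~\ref{app:summary} compares the steps of the old and new lower bound proofs.

Several ingredients are borrowed. The dyadic parent function, and the charging of its edges to switches, are due to Dekel et al.~\cite{DDKP14}. Delaying the loss by one round is the device of Feng and Loh, which follows a reduction in~\cite{CDS13}. The bounded likelihood ratio of shifted Laplace variables is the basis of the Laplace mechanism in differential privacy~\cite{DMNS06}, where such noise is also placed on dyadic intervals~\cite{DNPR10,CSS11}. Measuring information by the squared increments of a posterior martingale goes back to Aumann and Maschler~\cite{AM95}. The order $(T/\log T)^{2/3}$ is not new either, since up to a constant it follows from Gan's theorem and the one-round delay. Our contribution to the lower bound is its proof.

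Section~\ref{sec:background} fixes the model, and Section~\ref{sec:upper} gives the upper bound. Section~\ref{sec:lower} contains the lower bounds with complete proofs and does not rely on Section~\ref{sec:upper}. Section~\ref{sec:discussion} closes with some remarks.

\textbf{Notation:} We abbreviate $(A_1,\dots,A_n)$ to $A_{1:n}$ and $\{1,\dots,n\}$ to $[n]$. A \emph{sign} is an element of $\{-1,+1\}$.

\section{Background and preliminaries}\label{sec:background}

We work in the model of~\cite{FL18}.

\subsection{Types of regret}

Let $V$ be a set of $K\ge2$ actions. Before play begins, the adversary fixes functions $f_t:V^t\to[0,1]$. In round $t$, the player chooses $X_t\in V$ and pays $f_t(X_{1:t})$. The choice is a measurable function of the earlier feedback and a private random seed $\omega$. The \emph{policy regret} is
\[
R_T=\sum_{t=1}^Tf_t(X_{1:t})-\min_{x\in V}\sum_{t=1}^Tf_t(x,\dots,x).
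\]
The adversary has \emph{memory of size $m$} if each $f_t$ depends only on its last $m+1$ arguments, and we may then omit the others. For $m=0$, policy regret is the standard regret. An \emph{oblivious adversary with switching costs} fixes $\ell_t:V\to[0,1]$ and charges $\ell_t(X_t)+\ind{X_t\ne X_{t-1}}$, with no switching charge in round 1. After division by 2, this is an adversary with memory of size 1.

\subsection{Feedback graphs}

A feedback graph is a directed graph $G=(V,E)$, possibly with self-loops, that is known to the player. Let $\Ni(v)$ and $\No(v)$ be the in- and out-neighborhoods of $v$. The feedback in round $t$ consists of the values
\[
f_t(X_{1:t-1},i),\qquad i\in\No(X_t).
\]
Full information is the case in which $\No(v)=V$ for all $v$.

The graph is \emph{observable} if every $\Ni(v)$ is nonempty. It is \emph{strongly-observable} if every $\Ni(v)$ contains $v$ or contains $V\setminus\{v\}$, and \emph{weakly-observable} if it is observable but not strongly-observable~\cite{ACDK15}. A strongly-observable graph is \emph{non-revealing} if $\Ni(u)\cap\Ni(v)=\emptyset$ for some vertices $u$ and $v$, which are then necessarily distinct~\cite{FL18}.

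\section{Upper bounds}\label{sec:upper}

Against memory of size $m$, the player can measure the loss of the constant policy $i$ at a chosen round. It suffices to play $i$ in the preceding $m$ rounds and then play an in-neighbor of $i$. We combine this with mini-batching~\cite{ADT12}, taking one measurement at a random time in each batch in the manner of Awerbuch and Kleinberg~\cite{AK04}.

\begin{theorem}\label{thm:upper}
Let $G$ be observable, and let $0\le m<\tau\le T$ be integers. There is a strategy that, against every adversary with memory of size $m$, satisfies
\[
\E[R_T]\le\sqrt{2\tau TK\ln K}+\frac{(3m+1)T}{\tau}+\tau.
\]
For fixed $K$ and $m$, the choice $\tau=m+\lceil T^{1/3}\rceil$ gives $\E[R_T]=\cO(T^{2/3})$.
\end{theorem}

The strategy and its analysis appear in Appendix~\ref{app:upper}. For a different algorithm, Feng and Loh give the rates $\widetilde\cO(T^{2/3})$ and $\widetilde\cO(T^{3/4})$ on strongly- and weakly-observable graphs, and they ask whether some graph requires the exponent $3/4$. By Theorem~\ref{thm:upper}, no fixed observable graph does.

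\section{Lower bounds}\label{sec:lower}

Throughout this section, $T\ge1$ and $d=\lfloor\log_2T\rfloor+1$ is the number of binary digits of $T$.

\subsection{Adversaries with bounded memory of size 1}

\begin{theorem}\label{thm:main}
For every randomized strategy in the $(T+1)$-round full-information game with $K\ge2$ actions, there are losses $f_1,\dots,f_{T+1}$ with values in $[0,1]$ and memory of size $1$ such that
\[
\E[R_{T+1}]\ \ge\ \frac1{100}\Big(\frac Td\Big)^{2/3}.
\]
\end{theorem}

For $T\ge2$ we have $d^{2/3}\le d\le2\log_2T$, so the theorem implies~\eqref{eq:FL} with $200$ in place of $500$.

\begin{proof}
Let the actions be $-1$ and $+1$. (If $K>2$, label the actions with signs, using both, and read $X_t$ below as the label of the action played.)

\medskip\noindent\emph{The adversary.}
Set $\lambda=\sqrt{8d}$ and $\epsilon=\frac18(d^2T)^{-1/3}$. Let $Z$ be a uniform sign, and let $\xi_1,\dots,\xi_T$ have the Laplace density $\frac\lambda2e^{-\lambda|u|}$, all independent of each other and of $\omega$. Let $\rho(t)$ be the integer obtained by changing the lowest binary digit $1$ of $t$ to $0$. Put $W_0=0$ and $f_1=0$, and for $t\in[T]$ define
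\begin{gather*}
W_t=W_{\rho(t)}+\xi_t,\qquad L_t(x)=\frac{1+\sin(W_t-\epsilon Zx)}2,\\
f_{t+1}(x,y)=\frac{L_t(x)+\ind{x\ne y}}2,
\end{gather*}
where $x$ and $y$ are the actions in rounds $t$ and $t+1$. These losses lie in $[0,1]$ and have memory of size 1. Let $M=\sum_{t=2}^T\ind{X_t\ne X_{t-1}}$. Comparison with the constant action $Z$ gives
\begin{equation}\label{eq:regret}
2R_{T+1}\ \ge\ M+\sum_{t=1}^T\big(L_t(X_t)-L_t(Z)\big).
\end{equation}

\medskip\noindent\emph{What the player learns.}
Put $X_0=0$, $Y_t=W_t-\epsilon ZX_t$, and $\cF_t=\sigma(\omega,Y_{1:t})$. The feedback $f_{t+1}(X_t,\cdot)$ is determined by $X_t$ and $Y_t$, so by induction each $X_t$ is $\cF_{t-1}$-measurable. With $D_t=X_t-X_{\rho(t)}$, we have
\[
Y_t=Y_{\rho(t)}-\epsilon ZD_t+\xi_t,
\]
and $\xi_t$ is independent of $(Z,\cF_{t-1})$. Given $\cF_{t-1}$ and $Z=z$, the density of $Y_t$ at $y$ is therefore $\frac\lambda2\exp(-\lambda|y-Y_{\rho(t)}+\epsilon zD_t|)$. By the triangle inequality, the logarithms of these two densities differ by at most $2\lambda\epsilon|D_t|$ at every $y$. By Bayes' rule, the log-odds
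\[
\Lambda_t=\ln\frac{\bbP(Z=1\mid\cF_t)}{\bbP(Z=-1\mid\cF_t)}
\]
satisfy $|\Lambda_t-\Lambda_{t-1}|\le2\lambda\epsilon|D_t|$. As $\tanh$ is $1$-Lipschitz, the martingale $\mu_t=\E[Z\mid\cF_t]=\tanh(\Lambda_t/2)$ satisfies $|\mu_t-\mu_{t-1}|\le\lambda\epsilon|D_t|$.

To sum these increments, fix $j\in\{0,\dots,d-1\}$. The rounds with $t-\rho(t)=2^j$ are the odd multiples of $2^j$, so their intervals $(\rho(t),t]$ are disjoint. The first has $D_t^2=1$. Each of the others has $D_t^2\le4$, and has $D_t=0$ unless its interval contains a switch. These rounds thus contribute at most $1+4M$ to $\sum_tD_t^2$. Since $\mu_0=0$ and martingale increments are orthogonal, for every $t\le T$ we obtain
\begin{equation}\label{eq:learn}
\E[\mu_t^2]\ \le\ \lambda^2\epsilon^2\sum_{s=1}^T\E[D_s^2]\ \le\ 8d^2\epsilon^2\big(1+4\E[M]\big).
\end{equation}

\medskip\noindent\emph{What the player pays.}
Let $A_t$ be any $\cF_{t-1}$-measurable sign, such as $X_t$. The addition formula for the sine, together with $\cos w\ge1-w^2/2$ and $0\le1-ZA_t\le2$, gives
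\begin{equation}\label{eq:pay}
L_t(A_t)-L_t(Z)=\frac{\sin\epsilon}2\,(1-ZA_t)\cos W_t\ \ge\ \frac{\sin\epsilon}2\,\big(1-ZA_t-W_t^2\big).
\end{equation}
Here $\E[ZA_t]=\E[\mu_{t-1}A_t]\le\frac14+\E[\mu_{t-1}^2]$. Also $\E[W_t^2]\le2d/\lambda^2=\frac14$, because $W_t$ is a sum of independent centered terms of variance $2/\lambda^2$, one for each binary digit $1$ of $t$. Summing~\eqref{eq:pay} and applying~\eqref{eq:learn}, we find
\[
\E\Big[M+\sum_{t=1}^T\big(L_t(A_t)-L_t(Z)\big)\Big]\ \ge\ \E[M]+\frac{T\sin\epsilon}2\Big(\frac12-8d^2\epsilon^2\big(1+4\E[M]\big)\Big).
\]
The total coefficient of $\E[M]$ on the right is at least $1-16Td^2\epsilon^3=\frac{31}{32}$, so we may discard that term. Moreover, $8d^2\epsilon^2=\frac18(d/T)^{2/3}\le\frac18$, and $\sin\epsilon\ge\frac9{10}\epsilon$ since $\epsilon\le\frac18$. Hence
\begin{equation}\label{eq:core}
\E\Big[M+\sum_{t=1}^T\big(L_t(A_t)-L_t(Z)\big)\Big]\ \ge\ \frac3{16}\cdot\frac9{10}\,T\epsilon\ \ge\ \frac1{50}\Big(\frac Td\Big)^{2/3}.
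\end{equation}
Take $A_t=X_t$. By~\eqref{eq:regret}, the claimed bound holds on average over $(Z,\xi_{1:T})$. It therefore holds for some fixed value of these variables, and that value determines the required losses.
\end{proof}

The feedback from any graph is part of the full-information feedback. Theorems~\ref{thm:upper} and~\ref{thm:main} therefore give the following statement, which contains~\cite[Corollary~1]{FL18}.

\begin{corollary}
For every fixed observable graph and every fixed $m\ge1$, the minimax policy regret against adversaries with memory of size $m$ is $\Omega((T/\log T)^{2/3})$ and $\cO(T^{2/3})$.
\end{corollary}

\subsection{Non-revealing strongly-observable games with switching costs}

The proof of~\eqref{eq:core} used only one fact about the player: the observed sign $X_t$ and the charged sign $A_t$ are functions of $\omega$ and $Y_{1:t-1}$. Letting the two signs differ yields~\cite[Theorem~4]{FL18}.

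\begin{theorem}\label{thm:switch}
Suppose that $\Ni(u)\cap\Ni(v)=\emptyset$ for two distinct vertices of $G$, as is the case when $G$ is strongly-observable and non-revealing. For every randomized strategy, some oblivious adversary with switching costs forces $\E[R_T]\ge\frac1{50}(T/d)^{2/3}$.
\end{theorem}

\begin{proof}
With $L_t$ as above, set $\ell_t(u)=L_t(1)$, $\ell_t(v)=L_t(-1)$, and $\ell_t(i)=1$ for all other $i$. Write $I_t$ for the vertex played in round $t$. Let $X_t$ be the sign that equals $1$ exactly when $I_t\in\Ni(u)$, and let $A_t$ be the sign that equals $1$ exactly when $I_t=u$. Define $Y_t$ and $M$ from $X_{1:T}$ as before.

If $X_t=1$, the player does not observe $v$; if $X_t=-1$, the player does not observe $u$. The feedback in round $t$ is thus determined by $I_{1:t}$ and $Y_t$. By induction, $I_t$, $X_t$, and $A_t$ are functions of $\omega$ and $Y_{1:t-1}$. The player switches at least $M$ times, and $\ell_t(I_t)\ge L_t(A_t)$. Since one of $u$ and $v$ has loss $L_t(Z)$ in every round,
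\[
R_T\ge M+\sum_{t=1}^T\big(L_t(A_t)-L_t(Z)\big).
\]
Now apply~\eqref{eq:core} and fix $(Z,\xi_{1:T})$ as before.
\end{proof}

\section{Discussion}\label{sec:discussion}

Two choices account for the brevity of the proof. The first is the noise. The likelihood ratio of two shifted Gaussians is unbounded and has to be controlled on average, whereas for Laplace noise it is bounded at every point. The second is the sine. Inequality~\eqref{eq:pay} holds for every value of $W_t$ and charges each round for its own excursion, so there is no event on which the whole walk must stay in range. This also permits noise of size $d^{-1/2}$ instead of $d^{-1}$, which is the source of the smaller logarithmic factor.

By Gan's upper bound~\cite{Gan26}, Theorem~\ref{thm:switch} is sharp up to a constant for the two-armed bandit. We have not pursued the factor $K^{1/3}$ in the bandit bounds of~\cite{DDKP14,Gan26}, which is not part of~\eqref{eq:FL}. For general adversaries with memory of size 1, a factor of $(\log T)^{2/3}$ separates Theorems~\ref{thm:upper} and~\ref{thm:main}. It would be interesting to know whether Gan's algorithm can be adapted to remove it.

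\appendix

\section{Visual summary of contributions}\label{app:summary}

The table compares the proof of Theorem~\ref{thm:main} with the argument of Dekel et al.~\cite{DDKP14}, in the two-action form used by Feng and Loh~\cite{FL18}. Both proofs use the parent function $\rho$ and the one-round delay.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.19\linewidth}||p{0.36\linewidth}|p{0.32\linewidth}|}
\hline
Task & Earlier proof & This proof\\
\hline\hline
Keep the losses bounded & Clipping, Gaussian tail bound, union bound over rounds, comparison with an auxiliary regret & The sine, with $\cos w\ge1-w^2/2$ and $\E[W_t^2]\le\frac14$\\
\hline
Limit what the player learns & Chain rule for relative entropy, Gaussian divergence formula, Pinsker's inequality & Triangle inequality in Bayes' rule, orthogonal increments\\
\hline
Deduce the regret bound & Testing by the majority action, minimizing a quadratic in $\sqrt{\E[M]}$ & Summing over rounds, discarding a nonnegative multiple of $\E[M]$\\
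\hline
Result & $T^{2/3}/(500\log_2T)$ for $T>10$, losses in $[0,2]$ & $\frac1{100}(T/d)^{2/3}$ for $T\ge1$, losses in $[0,1]$\\
\hline
\end{tabular}
\end{center}

\section{Supporting proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Form $J=\lfloor T/\tau\rfloor$ consecutive batches of $\tau$ rounds, and play arbitrarily in the remaining rounds, of which there are fewer than $\tau$. Let $B_j$ consist of the last $n=\tau-m$ rounds of batch $j$, and set
\[
\ell_t(i)=f_t(i,\dots,i),\qquad c_j(i)=\frac1n\sum_{t\in B_j}\ell_t(i),\qquad\eta=\sqrt{\frac{2\ln K}{JK}}.
\]

At the start of batch $j$, let $q_j(i)\propto\exp(-\eta\sum_{k<j}\widehat c_k(i))$, where the estimates $\widehat c_k$ are defined below. Independently draw $A_j\sim q_j$, a uniform $I_j\in V$, and a uniform $S_j\in B_j$. Play $I_j$ in rounds $S_j-m,\dots,S_j-1$, an in-neighbor of $I_j$ in round $S_j$, and $A_j$ in the rest of the batch. Round $S_j$ reveals $f_{S_j}(X_{1:S_j-1},I_j)=\ell_{S_j}(I_j)$, so the player can compute
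\[
\widehat c_j(i)=K\,\ell_{S_j}(I_j)\,\ind{i=I_j}.
\]
Conditionally on the earlier batches, $\widehat c_j(i)$ has mean $c_j(i)$ and second moment at most $K$.

We now apply the standard analysis of exponential weights~\cite{CL06}. The inequalities $e^{-a}\le1-a+a^2/2$ for $a\ge0$ and $\ln b\le b-1$ for $b>0$ give
\[
\ln\sum_iq_j(i)e^{-\eta\widehat c_j(i)}\le-\eta\sum_iq_j(i)\widehat c_j(i)+\frac{\eta^2}2\sum_iq_j(i)\widehat c_j(i)^2.
\]
Summed over $j$, the left sides telescope to $\ln\big(\frac1K\sum_ie^{-\eta\sum_j\widehat c_j(i)}\big)$. For any fixed $x\in V$, this is at least $-\ln K-\eta\sum_j\widehat c_j(x)$. Taking expectations yields
\[
\E\Big[\sum_{j=1}^J\big(c_j(A_j)-c_j(x)\big)\Big]\le\frac{\ln K}\eta+\frac{\eta JK}2=\sqrt{2JK\ln K}.
\]

If $t\in B_j$ and $|t-S_j|>m$, then $X_{t-m}=\dots=X_t=A_j$, and the player pays $\ell_t(A_j)$. The batch has at most $m+(2m+1)$ other rounds. The player therefore pays at most $n\,c_j(A_j)+3m+1$ in batch $j$, while the constant policy $x$ pays at least $n\,c_j(x)$. Choosing $x$ to be the best constant action, we conclude that
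\[
\E[R_T]\le n\sqrt{2JK\ln K}+(3m+1)J+\tau.
\]
The theorem follows from $n\le\tau$ and $J\le T/\tau$.
\end{proof}

\end{document}
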